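# Distributed Detection in Tree Topologies with Byzantines That Forge Packet IDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary distributed detection in a perfect $a$-ary tree of $N$ identical one-bit sensors. Each node attaches a header to its decision by a public rule, honest relays only forward, and the fusion center (FC) receives the packets without their order or origin. Up to $B$ Byzantine relays, where $B\to\infty$ and $B=N^{o(1)}$, cover at most a fraction $t$ of the nodes. They see only the packets that pass through them, and may rewrite both decisions and headers. Let $\Delta=P_d-P_{fa}\in(0,1)$. No header is needed for $t<\Delta/(1+\Delta)$, and none helps for $t>1/2$. For every fixed $t$ strictly between these values, we prove that the shortest header permitting reliable detection has $\log_2N-\log_2\log_2N+O(1)$ bits. A positive error exponent requires $\log_2N-O(1)$ bits, and this also suffices. The lower bounds hold for all header rules, including randomized ones, and all fusion rules. For deterministic headers and sensors with one-sided errors, we obtain the required number of header values with its exact leading constant.

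## I. Introduction

In a large sensor network, most nodes cannot reach the FC directly, so their decisions travel along a tree of relays. A captured relay, called a Byzantine, can falsify every decision made in its subtree. The nodes of that subtree are said to be *covered*. The basic measure of security is the covered fraction at which the FC becomes blind, meaning that it can do no better than guess.

Kailkhura, Brahma, Han and Varshney [1] showed that this fraction is $1/2$ when the Byzantines flip bits independently and sense as well as honest nodes. Their FC does not know where a bit originated. They give two reasons: forwarding source IDs costs energy, and a Byzantine could alter the IDs anyway.

A relay, however, can do more than flip bits. If its subtree is large, it can learn the true hypothesis from the traffic it carries, and then less than half of the network suffices for blinding. In this paper, we ask whether IDs that can be forged restore the 50% threshold, and how many bits this takes. For $N^{o(1)}$ Byzantines, we find that they do restore it, but only when they are almost long enough to name every node. Headers that are shorter by a growing number of bits do not raise the threshold at all.

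### A. Related Work

Marano, Matta and Tong [3] studied parallel networks in which the Byzantines know the hypothesis. For binary reports, their blinding fraction is $\Delta/(1+\Delta)$. Rawat *et al.* [4] considered Byzantines that estimate the hypothesis from their own observations. For trees, [1] treats an FC with no source information, and its sequel [2] treats an FC that knows the true source of every bit. In [2], blinding by bit flipping requires half of the first-level nodes. Neither paper analyzes source information that the attacker can forge.

Detection from unlabeled reports was studied by Chen and Wang [5] and by Marano and Willett [6]. In particular, [5] gives the exact error exponent for a fixed finite alphabet and a fixed number of sensor groups, and applies it to Byzantines. In our problem the alphabet must grow almost linearly with $N$. Matching the mean histograms under the two hypotheses then does not establish blinding, since the FC can also test the fluctuations.

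Our attack uses the soft local time coupling of Popov and Teixeira [7], which they developed for random interlacements. The coupling is theirs; its use as an attack is, to our knowledge, new. Poisson numbers of fake messages also appear in the shuffle model of privacy [8], where they hide the input of one user. Here they must hide a change in the distribution of every report. Our first fusion rule uses channel inversion, which is familiar from randomized response [9].

### B. Main Contributions

All results are for the model of Section II: public header rules, forward-only honest relays, an FC that sees only a histogram, and a bound $B\to\infty$, $B=N^{o(1)}$ on the number of Byzantines. Let $t_0=\Delta/(1+\Delta)$, fix $t\in(t_0,1/2)$, and let $L$ be the number of header values.

- We construct an attack that asymptotically blinds the FC under every header rule with $L\le (t-t_0)^2N/(73\ln N)$.
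- We give an explicit scheme with $L=O(N/\log N)$ whose error probability tends to zero. The optimal header length is therefore $\log_2N-\log_2\log_2N+O(1)$.
- We show that the minimax error is $\exp(-Ne^{-\Theta(N/L)})$ when $N/L$ lies between a large constant and a small multiple of $\ln N$. The error exponent is positive exactly when $L=\Omega(N)$.
- When $P_d+P_{fa}\ne1$, we show that the factor $(t-t_0)^2$ has the right order. When $P_d=1$ or $P_{fa}=0$ and the headers are deterministic, we find the exact leading constant.

Section II describes the model. Section III takes the attacker's side and proves the main lower bound. Section IV takes the designer's side and matches it. Section V concludes.

## II. System Model

The network is the perfect $a$-ary tree $T(K,a)$ of depth $K$, rooted at the FC, with $N=\sum_{k=1}^Ka^k$ nodes. We fix $a\ge2$ and let $K\to\infty$. A *histogram* is a vector of nonnegative integers, and $|X|$ denotes the sum of the entries of $X$. We write $D(x\|p)$ for the Kullback–Leibler divergence (KLD), in nats, between Bernoulli distributions with means $x$ and $p$.

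### A. Distributed detection with packet headers

Node $i$ makes a decision $v_i\in\{0,1\}$. Under hypothesis $H_\theta$, $\theta\in\{0,1\}$, the decisions are independent with $P(v_i=1)=p_\theta$. The values $p_0=P_{fa}$ and $p_1=P_d$ are fixed, and we set
$$\Delta=p_1-p_0\in(0,1),\qquad t_0=\frac{\Delta}{1+\Delta}.$$

Node $i$ sends one packet $(v_i,h_i)$ from the alphabet $\mathcal X=\{0,1\}\times\{1,\dots,L\}$. It draws the header $h_i$ from a distribution $W_i(\cdot\mid v_i)$ using private randomness. The family $\{W_i\}$ is the *header rule*. It is arbitrary and known to the attacker. It is *deterministic* if every $W_i(\cdot\mid v)$ is a point mass, as it is for fixed IDs. The header length is $\log_2L$ bits, and
$$\lambda=N/L$$
is the number of nodes per header value.

Honest relays forward packets unchanged. The FC observes only the histogram $Z$, where $Z(v,u)$ is the number of received packets with decision $v$ and header $u$. The case $L=1$ is the anonymous network of [1].

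### B. Byzantine attack model

As in [1], each path to the FC contains at most one Byzantine. A Byzantine covers itself and its descendants, and $S$ denotes the set of covered nodes. Fix a sequence $B=B(N)$ with $B\to\infty$ and $B=N^{o(1)}$. A configuration is *admissible* if it has at most $B$ Byzantines and $|S|\le tN$.

For every $t'<t$ and all large $N$, some admissible configuration has $|S|\ge t'N$. It suffices to take $\lfloor ta^k\rfloor$ nodes at a fixed level $k$ with $a^{-k}<t-t'$.

A Byzantine reads the packets of the nodes it covers and replaces them by the same number of arbitrary packets. It is not told the hypothesis and sees no other packets. The Byzantines may agree beforehand on a plan and a random seed, but they do not communicate afterwards. Thus
$$Z=X+Y,\qquad |X|=N-|S|,\qquad |Y|=|S|,$$
where $X$ counts the uncovered packets and $Y$ the forged ones. Under either hypothesis, $Y$ is independent of the uncovered packets.

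### C. Performance metric

The KLD of a single received bit, used in [1], does not capture dependence between packets. We therefore work directly with $P_E=P_F+P_M$, the sum of the false alarm and miss probabilities at the FC. Define
$$P_E^*(N,L,t)=\inf_{\text{header rule, fusion rule}}\ \ \sup_{\text{admissible attack}}P_E .$$
Guessing gives $P_E=1$, so the FC is *asymptotically blind* if $P_E^*\to1$. Let $L^*(N,t)$ be the smallest $L$ with $P_E^*\le1/2$.

## III. Byzantine Attacks on Short Headers

The attacks in this section succeed even if the FC knows the configuration and the attacking strategy. We first reduce the design of an attack to the construction of a coupling.

**Lemma 1.** *Fix a header rule and an admissible configuration. Let $X_0,Y_0,X_1,Y_1$ be random histograms on one probability space. Suppose that, for each $\theta$, $X_\theta$ has the law of the uncovered histogram under $H_\theta$, and $Y_\theta$ is independent of $X_\theta$. Let*
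$$\omega=P\big(X_0+Y_0=X_1+Y_1\ \text{ and }\ |X_0+Y_0|\le N-B\sqrt N\big).$$
*Then some attack forces $P_E\ge(1-Be^{-\Delta^2\sqrt N/2})\,\omega$ for every fusion rule.*

*Proof.* Call a Byzantine large if it covers at least $\sqrt N$ nodes. The large Byzantines together send at least $|S|-B\sqrt N$ packets. Each of them estimates $\theta$ by comparing the fraction of ones in its subtree with $(p_0+p_1)/2$. By Hoeffding's inequality, all estimates are correct with probability at least $1-\delta$, where $\delta=Be^{-\Delta^2\sqrt N/2}$.

Fix a filler symbol $x_*\in\mathcal X$. The seed contains a sample from the law of $Y_\theta$ for each $\theta$. If $|Y_\theta|\le|S|-B\sqrt N$, plan $\theta$ distributes the packets of $Y_\theta$ among the large Byzantines and fills every other position with $x_*$. Otherwise, plan $\theta$ uses only $x_*$. Each large Byzantine follows the plan for its estimate, and the other Byzantines always send $x_*$.

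Let $Z_\theta$ be the sum of $X_\theta$ and the output of plan $\theta$. Correctness of the estimates is independent of the seed and of the uncovered packets. Hence $P(Z=z\mid H_\theta)\ge(1-\delta)P(Z_\theta=z)$ for all $z$. In the given coupling, $Z_0=Z_1$ on the event defining $\omega$. Every fusion rule therefore satisfies
$$P_E\ge\sum_z\min_\theta P(Z=z\mid H_\theta)\ge(1-\delta)\sum_z\min_\theta P(Z_\theta=z)\ge(1-\delta)\omega.\qquad\blacksquare$$

Against a given fusion rule the seed is unnecessary, because some fixed value of it does at least as well as the average.

The next lemma settles the two outer ranges of $t$ by standard arguments (cf. [3]).

**Lemma 2.** *If $t<t_0$, then $P_E^*(N,1,t)\to0$. If $t>1/2$, then $P_E^*(N,L,t)\to1$ uniformly in $L$.*

*Proof.* Under $H_1$, the uncovered nodes send at least $(1-t)p_1N$ ones in expectation. Under $H_0$, their expected number of ones plus $|S|$ is at most $((1-t)p_0+t)N$. For $t<t_0$, the first quantity exceeds the second by a constant times $N$. A threshold midway between them succeeds by Hoeffding's inequality.

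For $t>1/2$, take $|S|\ge t'N$ with $1/2<t'<t$. Let $X_0$ and $X_1$ be independent, and set $Y_0=X_1$ and $Y_1=X_0$. Lemma 1 applies with $\omega=1$ for large $N$. ∎

Below 50% coverage, the attacker has too few packets to imitate every uncovered node. It can instead add packets so that the total histogram has, up to a small remainder, independent Poisson entries with prescribed means. The next lemma shows that it can do so without seeing the honest packets. The construction is that of [7, Section 4], and we include the argument.

Let $\eta=(\eta_x)_{x\in\mathcal X}$ be independent rate-one Poisson processes on $(0,\infty)$. Given levels $\nu(x)\ge0$, let $\Pi(x)$ be the number of points of $\eta_x$ in $(0,\nu(x)]$.

**Lemma 3.** *Let $Q_1,\dots,Q_n$ be distributions on $\mathcal X$, and let $\mu=\sum_iQ_i$. Suppose that $0<s<1$, $r>0$, and $\nu(x)\ge\mu(x)/(1-s)+r$ for all $x$. Then there are histograms $X,Y,R$, all functions of $\eta$, such that:*

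1. *$X$ has the law of the histogram of independent packets drawn from $Q_1,\dots,Q_n$;*
2. *$Y$ is independent of $X$;*
3. *$X+Y=\Pi+R$ and $\mathbb E|R|\le ne^{-sr}$.*

*Proof.* Start with $G_0\equiv0$. At step $i$, let $e_x$ be the distance from $G_{i-1}(x)$ to the next point of $\eta_x$ strictly above it. Set
$$T_i=\min_{x:\,Q_i(x)>0}\frac{e_x}{Q_i(x)},\qquad G_i=G_{i-1}+T_iQ_i,$$
and let $\xi_i$ be the minimizer. Almost surely, this step reaches exactly one new point, which belongs to $\eta_{\xi_i}$.

We claim that the points above $G_i$, shifted down by $G_i$, form independent rate-one Poisson processes that are independent of $(T_j,\xi_j)_{j\le i}$. This is clear for $i=0$. Assume it for $i-1$. The ratios $e_x/Q_i(x)$ are then independent exponentials whose rates sum to one. Hence $T_i\sim\mathrm{Exp}(1)$ and $\xi_i\sim Q_i$, independently of each other and of the past. Given $(T_i,\xi_i)$, the residuals $e_x-T_iQ_i(x)$ for $x\ne\xi_i$ are independent $\mathrm{Exp}(1)$ variables by memorylessness. The process $\eta_{\xi_i}$ restarts at the point just reached. This proves the claim.

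Write $G=G_n$. Let $X(x)$, $Y(x)$ and $R(x)$ count the points of $\eta_x$ in
$$(0,G(x)],\qquad (G(x),\nu(x)],\qquad (\nu(x),G(x)],$$
respectively, where a reversed interval is empty. Then $X+Y=\Pi+R$, and $X$ is the histogram of $\xi_1,\dots,\xi_n$. The pair $(G,Y)$ depends only on the $T_i$ and on the shifted processes above $G$. It is therefore independent of $X$.

It remains to bound $R$. Since $-\ln(1-sq)\le sq/(1-s)$ for $q\in[0,1]$,
$$\mathbb Ee^{sG(x)}=\prod_i\frac1{1-sQ_i(x)}\le e^{s\mu(x)/(1-s)}.$$
Markov's inequality gives $P(G(x)>\nu(x))\le e^{-sr}$. Now $R(x)\le X(x)\mathbf 1\{G(x)>\nu(x)\}$, and the two factors are independent. Thus $\mathbb ER(x)\le\mu(x)e^{-sr}$, and we sum over $x$. ∎

The attacker aims at the same Poisson histogram under both hypotheses. This yields the main lower bound.

**Theorem 1.** *Fix $t\in(t_0,1)$ and let $\gamma=t-t_0$.*

*(a) Uniformly over $L\le\gamma^2N/(73\ln N)$, we have $P_E^*(N,L,t)\to1$.*

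*(b) For all large $N$ and all $L$ with $\lambda\ge\lambda_0:=72\gamma^{-2}\ln(64/\gamma)$,*
$$P_E^*(N,L,t)\ge\tfrac13\exp\big(-Ne^{-\gamma^2\lambda/144}\big).$$

*Proof.* Fix any header rule and any admissible configuration with $|S|\ge(t_0+\gamma/2)N$. Let $n=N-|S|$, and let $\mu_\theta$ be the mean uncovered histogram under $H_\theta$:
$$\mu_\theta(1,u)=p_\theta\sum_{i\notin S}W_i(u\mid1),\qquad \mu_\theta(0,u)=(1-p_\theta)\sum_{i\notin S}W_i(u\mid0).$$
Since $(1-t_0)(1+\Delta)=1$,
$$\sum_x\max_\theta\mu_\theta(x)=n(1+\Delta)\le(1-\gamma/2)N. \tag{1}$$
Choose
$$s=\frac{\gamma}{8+\gamma},\qquad r=\frac{\gamma\lambda}{8},\qquad \nu(x)=\Big(1+\frac\gamma8\Big)\max_\theta\mu_\theta(x)+r.$$
Then $1/(1-s)=1+\gamma/8$ and $sr\ge\gamma^2\lambda/72$. By (1) and $|\mathcal X|=2L$,
$$\sum_x\nu(x)\le(1-3\gamma/8)N+\gamma N/4=(1-\gamma/8)N.$$
The total $|\Pi|$ is Poisson with mean $\sum_x\nu(x)$. By Chebyshev's inequality, the event
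$$F=\big\{|\Pi|\le(1-\gamma/16)N-B\sqrt N\big\}$$
has probability $1-o(1)$, uniformly in $L$ and in the header rule.

Apply Lemma 3 to the laws of the uncovered packets under each hypothesis, using the same $\eta$ and $\nu$ both times. We obtain
$$X_\theta+Y_\theta=\Pi+R_\theta,\qquad \mathbb E|R_\theta|\le A:=Ne^{-\gamma^2\lambda/72}. \tag{2}$$

In case (a), $A\le N^{-1/72}$. With probability $1-o(1)$, $F$ holds and $R_0=R_1=0$. Lemma 1 gives the result.

In case (b), the attacker guesses the remainders. Let $k=\lfloor4A\rfloor$. The assumption $\lambda\ge\lambda_0$ gives $k\le\gamma N/16$. By Markov's inequality, with probability at least $1/2-o(1)$, $F$ holds and $|R_0|+|R_1|\le k$. The number of pairs of histograms with total size at most $k$ is
$$\binom{4L+k}{k}=\sum_j\binom{4L}{j}\binom kj\le\sum_j\frac{(4Lk)^j}{(j!)^2}\le e^{2\sqrt{4Lk}}\le e^{8\sqrt{LA}}.$$
So for some fixed pair $(r_0,r_1)$ of total size at most $k$, the event $F\cap\{R_0=r_0,R_1=r_1\}$ has probability at least $(1/2-o(1))e^{-8\sqrt{LA}}$.

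Replace $Y_0$ by $Y_0+r_1$ and $Y_1$ by $Y_1+r_0$. This preserves the required independence. On the event above, both totals equal $\Pi+r_0+r_1$, whose size is at most $N-B\sqrt N$. Finally, $\lambda\ge64$ gives
$$8\sqrt{LA}=\frac{8N}{\sqrt\lambda}e^{-\gamma^2\lambda/144}\le Ne^{-\gamma^2\lambda/144}.$$
Lemma 1 completes the proof. ∎

As an illustration, take $P_d=0.8$, $P_{fa}=0.2$ and $t=0.4$, as in the first numerical example of [1]. Independent flipping cannot blind this network. But $t_0=0.375$, so the attack above asymptotically blinds it for every header rule with $L=o(N/\log N)$. Even $0.99\log_2N$ header bits do not help.

## IV. Robust Header Design

We now turn to the designer, and show that $O(N/\log N)$ IDs withstand every fixed $t<1/2$.

### A. Shared IDs and an algorithm for fusion

Suppose that $m$ uncovered nodes share an ID. The attacker can add packets with this ID, but it cannot remove the genuine ones. If it adds fewer than $m$, the following statistic of the number of ones has a mean that the attacker cannot influence.

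**Lemma 4.** *For every $m\ge1$ there is a function $\varphi:\{0,\dots,2m-1\}\to\mathbb R$ with $|\varphi|\le\Phi:=(2/\Delta)^{2m}$ such that*
$$\mathbb E\,\varphi\big(\mathrm{Bin}(m,p_\theta)+y\big)=2\theta-1\qquad\text{for }\theta\in\{0,1\},\ y\in\{0,\dots,m-1\}.$$

*Proof.* Consider the linear forms $A_\theta=p_\theta z+(1-p_\theta)w$ in two variables $z,w$. They satisfy
$$z=\frac{(1-p_0)A_1-(1-p_1)A_0}{\Delta},\qquad w=\frac{p_1A_0-p_0A_1}{\Delta}. \tag{3}$$
Hence the products $A_1^jA_0^{2m-1-j}$ form a basis of the homogeneous polynomials of degree $2m-1$. Define a linear functional $\Lambda$ on this basis by majority: its value is $+1$ if $j\ge m$ and $-1$ otherwise. Set
$$\varphi(x)=\Lambda(z^xw^{2m-1-x}).$$
In each expression in (3), the absolute values of the coefficients sum to at most $2/\Delta$. This gives the bound on $|\varphi|$.

By the binomial theorem, the expectation in the lemma equals $\Lambda(A_\theta^m\,z^yw^{m-1-y})$. Expand
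$$z^yw^{m-1-y}=\sum_jc_jA_1^jA_0^{m-1-j}.$$
Setting $z=w=1$ shows that $\sum_jc_j=1$. After multiplication by $A_\theta^m$, every basis element in this sum has at least $m$ factors $A_\theta$. So $\Lambda$ takes the value $2\theta-1$ on each of them. ∎

For example, if $P_d=0.8$, $P_{fa}=0.2$ and $m=2$, then $(\varphi(0),\dots,\varphi(3))=(-5,-85,85,5)/27$. The statistic is not monotone in the number of ones.

The FC cannot simply sum $\varphi$ over all IDs, because the attacker can produce extreme values at the IDs of covered nodes. Algorithm 1 limits this influence by voting.

---
**Algorithm 1: ID assignment and fusion for $t<1/2$**

*Parameters:* $\varepsilon=(1-2t)/4$, $\ m=\lfloor\lambda\rfloor+2$, $\ g=\lceil4\Phi^2/\varepsilon^2\rceil$, $\ J=\lfloor N/(gm)\rfloor$.

1. List the nodes in depth-first order. Split the first $Jgm$ nodes into $J$ groups of $gm$ consecutive nodes.
2. Split each group into $g$ classes of $m$ nodes, and give each class its own ID. The remaining nodes share one further ID, which the FC ignores.
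3. At the FC, call an ID $u$ *light* if $Z(0,u)+Z(1,u)\le2m-1$.
4. A group abstains unless the number of packets bearing its IDs lies in $[gm,(2-\varepsilon)gm]$.
5. Every other group votes for $H_1$ if the sum of $\varphi(Z(1,u))$ over its light IDs is positive, and for $H_0$ otherwise.
6. Output the majority of the votes, breaking ties arbitrarily.
---

**Theorem 2.** *Fix $t<1/2$. There is $c=c(t,\Delta)>0$ such that, for all large $N$ and all $L\ge6\ln(2/\Delta)\,N/\ln N$, Algorithm 1 uses at most $L$ IDs and achieves*
$$P_E\le2\exp\big(-cN(\Delta/2)^{5\lambda}\big)\le2\exp(-cN^{1/6})$$
*against every admissible attack.*

*Proof.* The number of IDs is at most $N/m+1\le L\lambda/(\lambda+1)+1$. This is at most $L$, because $L\ge\lambda+1$ for large $N$. Since $m\le(2/\Delta)^m$ and $m\le\lambda+2$,
$$gm\le5\varepsilon^{-2}(2/\Delta)^{5\lambda+10}.$$
The assumption on $L$ gives $(2/\Delta)^{5\lambda}\le N^{5/6}$. With $c=\varepsilon^2(\Delta/2)^{10}/10$, we obtain, for large $N$,
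$$J\ge cN(\Delta/2)^{5\lambda}\ge cN^{1/6}. \tag{4}$$
In particular, we may assume $4B+1\le\varepsilon J$.

Call a group *clean* if none of its nodes is covered, *captured* if all are, and *mixed* otherwise. Every subtree is an interval in depth-first order, so at most $2B$ groups are mixed. At most $tN/(gm)$ groups are captured.

Fix the hypothesis and condition on $Y$. This determines which clean groups vote and which of their IDs are light. A clean group that votes has received at most $(1-\varepsilon)gm$ forged packets, so at least $\varepsilon g$ of its IDs are light. By Lemma 4, their statistics are independent, lie in $[-\Phi,\Phi]$, and have mean $2\theta-1$. By Hoeffding's inequality, the group votes wrongly with probability at most
$$e^{-\varepsilon g/(2\Phi^2)}\le e^{-2/\varepsilon}.$$
Distinct clean groups are independent. The number $V$ of wrong votes among them therefore satisfies
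$$P(V\ge\varepsilon J)\le2^Je^{-2J}\le e^{-J}. \tag{5}$$

Next, we count what the forged packets can achieve. Making a clean group abstain takes more than $(1-\varepsilon)gm$ packets bearing its IDs. Making a captured group vote takes at least $gm$. The total number of groups of these two kinds is thus at most $tN/((1-\varepsilon)gm)$.

It follows that the number of correct votes minus the number of wrong votes is at least
$$J-\frac{N}{gm}\Big(t+\frac t{1-\varepsilon}\Big)-4B-2V.$$
We have $t+t/(1-\varepsilon)\le2t+\varepsilon=1-3\varepsilon$ and $N/(gm)\le J+1$. The margin is therefore at least
$$3\varepsilon J-1-4B-2V\ge2(\varepsilon J-V).$$
By (5), each error probability is at most $e^{-J}$, and (4) completes the proof. ∎

Together, Theorems 1 and 2 determine the optimal header length.

**Corollary 1.** *Fix $t\in(t_0,1/2)$. The following hold with constants depending only on $t$ and $\Delta$.*

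1. *$\log_2L^*(N,t)=\log_2N-\log_2\log_2N+O(1)$.*
2. *For large $N$ and $\lambda_0\le N/L\le\ln N/(6\ln(2/\Delta))$, we have $P_E^*=\exp(-Ne^{-\Theta(N/L)})$.*
3. *For a sequence $L=L(N)$, the exponent $\liminf N^{-1}\ln(1/P_E^*)$ is positive if and only if $N/L$ is bounded.*

*Proof.* The first statement follows from Theorems 1(a) and 2. The others follow from Theorems 1(b) and 2. ∎

This length is the cost of forgery. If the Byzantines could alter decisions but not headers, we could label $L=\lceil6B/(1-2t)\rceil$ nearly equal intervals of the depth-first order. At most $(t+o(1))L+2B<L/2$ intervals would contain a covered node. A majority of per-interval threshold tests would then succeed with $\log_2B+O(1)=o(\log N)$ header bits.

### B. Dependence on the covered fraction

When $t$ is close to $t_0$, fewer IDs can suffice. The attacker can only raise the counts produced by uncovered nodes, so the FC can test the smallest counts.

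**Lemma 5.** *Fix $t<1/2$ and $\beta>0$, and let $L=\lfloor\beta N/\ln N\rfloor$. Suppose that $0<x_0<x_1<p_1$ satisfy*
$$D(x_0\|p_0)<\frac{\beta}{1-t}<D(x_1\|p_1),\qquad x_1-x_0>\frac t{1-t}. \tag{6}$$
*Then some fixed assignment of IDs and some fusion rule achieve $P_E\to0$, uniformly over admissible attacks.*

*Proof.* Here $\lambda\sim(\ln N)/\beta$. Choose $\varepsilon\in(0,1/36]$ so small that
$$(1-t-\varepsilon)D(x_1\|p_1)>\beta,\qquad (x_1-x_0)(1-t-\varepsilon)\ge t+2\varepsilon+\sqrt\varepsilon. \tag{7}$$
Let $n_u(S)$ be the number of nodes outside $S$ with ID $u$. Call $u$ *balanced for $S$* if
$$\big|n_u(S)-(N-|S|)/L\big|\le\varepsilon\lambda.$$
The Appendix shows that IDs can be assigned so that, for every admissible $S$, all but $\varepsilon L$ IDs are balanced. A balanced ID has $n_u(S)\ge n_0:=\lceil(1-t-\varepsilon)\lambda\rceil$.

Call an admissible set $S'$ a *witness* if $Z(1,u)>x_1n_0$ for every $u$ that is balanced for $S'$. The FC decides $H_1$ exactly when a witness exists.

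Under $H_1$, the Chernoff bound shows that the true set $S$ fails to be a witness with probability at most $Le^{-n_0D(x_1\|p_1)}$. This tends to zero by (7).

Under $H_0$, condition on $Y$, fix $S'$, and put $\sigma=|S|/N$. Since $|Y|=\sigma\lambda L$, the fraction of IDs with $Y(1,u)>(\sigma+\sqrt\varepsilon)\lambda$ is at most
$$\frac{\sigma}{\sigma+\sqrt\varepsilon}\le1-\frac{\sqrt\varepsilon}2.$$
Let $U$ consist of the other IDs that are balanced for both $S$ and $S'$. Then $|U|\ge(\sqrt\varepsilon/2-2\varepsilon)L\ge\varepsilon L$.

For each $u\in U$, select $n_0$ uncovered nodes with ID $u$. Let $F_u$ be the event that exactly $\lfloor x_0n_0\rfloor$ of them decide 1. On $F_u$, (7) gives
$$Z(1,u)\le x_0n_0+(t-\sigma+2\varepsilon)\lambda+(\sigma+\sqrt\varepsilon)\lambda\le x_1n_0,$$
so $S'$ is not a witness.

The standard bound $P(\mathrm{Bin}(n,p)=j)\ge(n+1)^{-1}e^{-nD(j/n\|p)}$ [10, Ch. 11] and (6) give $P(F_u)\ge N^{-1+\kappa}$ for some fixed $\kappa>0$. The events $F_u$ are independent. Hence $S'$ is a witness with probability at most
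$$\exp(-\varepsilon LN^{-1+\kappa})=\exp(-N^{\kappa-o(1)}).$$
There are at most $(N+1)^B=\exp(N^{o(1)})$ choices of $S'$, so a union bound completes the proof. ∎

For asymmetric sensors, this matches the quadratic factor in Theorem 1(a).

**Theorem 3.** *Suppose that $P_d+P_{fa}\ne1$. There is $C=C(P_d,P_{fa})$ such that, for every fixed $t\in(t_0,1/2)$ and all large $N$,*
$$\frac{(t-t_0)^2}{73}\,\frac N{\ln N}\le L^*(N,t)\le C(t-t_0)^2\frac N{\ln N}.$$

*Proof.* The lower bound is Theorem 1(a). When $\gamma=t-t_0$ is bounded away from zero, Theorem 2 gives the upper bound. It remains to treat small $\gamma$.

Exchanging the names of both the decisions and the hypotheses maps $(p_0,p_1)$ to $(1-p_1,1-p_0)$. We may therefore assume $p_0+p_1>1$, so that $p_0(1-p_0)>p_1(1-p_1)$. Fix constants with
$$\sqrt{p_1(1-p_1)}<s_1<s_0<\sqrt{p_0(1-p_0)},$$
and set
$$\rho=\frac{8\gamma^2}{(s_0-s_1)^2},\qquad x_\theta=p_\theta-s_\theta\sqrt{2\rho}.$$
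For $0<p<1$, we have $D(p-\delta\|p)\sim\delta^2/(2p(1-p))$ as $\delta\to0$. So for small $\gamma$, $D(x_0\|p_0)<\rho<D(x_1\|p_1)$, where the last term is infinite if $p_1=1$. Moreover,
$$x_1-x_0=\Delta+4\gamma>\Delta+\frac{\gamma}{(1-t)(1-t_0)}=\frac t{1-t}.$$
Lemma 5 applies with $\beta=(1-t)\rho$. ∎

For sensors with one-sided errors, Lemma 5 attains the best possible constant among deterministic header rules.

**Theorem 4.** *Suppose that $P_d=1$ or $P_{fa}=0$. Fix $t\in(t_0,1/2)$, and let*
$$\beta^*(t)=(1-t)\,D\Big(\frac t{1-t}\,\Big\|\,\Delta\Big).$$
*For fixed $\beta>\beta^*(t)$, some deterministic header rule with $L=\lfloor\beta N/\ln N\rfloor$ achieves $P_E\to0$ against all admissible attacks. For fixed $\beta<\beta^*(t)$, the FC can be asymptotically blinded under every deterministic header rule with $L\le\beta N/\ln N$.*

*Proof.* By the symmetry used above, assume $p_1=1$ and $p_0=1-\Delta$. For $\beta>\beta^*(t)$, apply Lemma 5 with $x_1=1-\delta$ and $x_0=1-t/(1-t)-2\delta$, for small $\delta>0$.

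Now let $\beta<\beta^*(t)$. Choose $t'\in(t_0,t)$ with $\beta<\beta^*(t')$, and an admissible configuration with $|S|\ge t'N$. Put $\tau=t'/(1-t')$ and $\psi(s)=\ln(1-\Delta+\Delta e^s)$. Since $\Delta<\tau<1$, there is $s>0$ with $s\tau-\psi(s)=D(\tau\|\Delta)$. For this $s$,
$$\frac{(1-t')\psi(s)+\beta}{s}<t'. \tag{8}$$

Under $H_1$, every node decides 1, so $X_1$ is deterministic. Let $d_u=X_1(1,u)$. Under $H_0$, the deficit $d_u-X_0(1,u)$ is $\mathrm{Bin}(d_u,\Delta)$. Define a histogram $\nu$ by
$$\nu(1,u)=\Big\lceil\frac{d_u\psi(s)+\ln N}{s}\Big\rceil,\qquad \nu(0,u)=0.$$
By the Chernoff bound, each deficit exceeds $\nu(1,u)$ with probability at most $1/N$. Thus $\nu+X_0-X_1\ge0$ in every coordinate with probability at least $1-L/N$.

Let $Y_0=\nu$, and let $Y_1$ be the coordinatewise positive part of $\nu+X_0-X_1$. Each pair $(X_\theta,Y_\theta)$ has a deterministic member, so the independence required in Lemma 1 holds. With probability $1-o(1)$,
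$$X_1+Y_1=X_0+\nu=X_0+Y_0.$$
Since $\sum_ud_u=|X_0|\le(1-t')N$, the size of this histogram is at most
$$(1-t')N+\frac{(1-t')\psi(s)+\beta}{s}\,N+L.$$
By (8), this is at most $N-B\sqrt N$ for large $N$. Lemma 1 completes the proof. ∎

Table I evaluates the formula for $P_d=1$ and $P_{fa}=0.8$, where $t_0=1/6$. In the large-$N$ limit, about three more header bits raise the tolerable coverage from 25% to 40%. Reaching 25% already takes $\log_2N-\log_2\log_2N-O(1)$ bits.

**Table I.** Required number of IDs, in units of $N/\ln N$, for $P_d=1$ and $P_{fa}=0.8$.

| $t$ | 0.20 | 0.25 | 0.30 | 0.40 | 0.45 | $\to0.5$ |
|---|---|---|---|---|---|---|
| $\beta^*(t)$ | 0.006 | 0.037 | 0.094 | 0.306 | 0.486 | 0.805 |

## V. Conclusion

We have determined how far forgeable headers can improve the anonymous forwarding tree of [1] against $N^{o(1)}$ Byzantine relays. They can raise the blinding fraction from $\Delta/(1+\Delta)$ to $1/2$, and no further. Every fixed intermediate fraction requires $\log_2N-\log_2\log_2N+O(1)$ bits per packet. To do better, a designer must leave the model, for example by using secret keys, trusted timing, or processing at honest relays.

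Our results are asymptotic, and we have not optimized the constants in Theorems 1 and 2. The leading constant of $L^*$ remains open for sensors with two-sided errors and for randomized headers. So does the dependence on $t-t_0$ when $P_d+P_{fa}=1$. We have not treated the boundary values $t=t_0$ and $t=1/2$.

## Appendix

We construct the assignment used in Lemma 5. Give each node an independent uniform ID, and fix an admissible $S$. Each $n_u(S)$ has mean $(N-|S|)/L$ and variance at most $\lambda$. By Chebyshev's inequality, $u$ is unbalanced with probability at most $1/(\varepsilon^2\lambda)$, which is at most $\varepsilon/2$ for large $N$.

McDiarmid's inequality [11] states the following. If changing any one of $N$ independent variables changes a function by at most $d$, then the function exceeds its mean by $x$ or more with probability at most $e^{-2x^2/(Nd^2)}$. For the number of unbalanced IDs, we may take $d=2$. So more than $\varepsilon L$ IDs are unbalanced with probability at most
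$$\exp\Big(-\frac{\varepsilon^2L^2}{8N}\Big)=\exp\big(-\Omega(N/\ln^2N)\big).$$
There are only $\exp(N^{o(1)})$ admissible sets. Hence, for large $N$, a single assignment works for all of them. It can be made public.

## References

[1] B. Kailkhura, S. Brahma, Y. S. Han, and P. K. Varshney, "Distributed detection in tree topologies with Byzantines," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1309.4513.

[2] B. Kailkhura, S. Brahma, B. Dulek, Y. S. Han, and P. K. Varshney, "Distributed detection in tree networks: Byzantines and mitigation techniques," *IEEE Trans. Inf. Forensics Security*, vol. 10, 2015. arXiv:1410.5904.

[3] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[4] A. S. Rawat, P. Anand, H. Chen, and P. K. Varshney, "Collaborative spectrum sensing in the presence of Byzantine attacks in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 59, 2011.

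[5] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," *IEEE Trans. Inf. Theory*, vol. 65, 2019. arXiv:1805.03554.

[6] S. Marano and P. Willett, "Algorithms and fundamental limits for unlabeled detection using types," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[7] S. Popov and A. Teixeira, "Soft local times and decoupling of random interlacements," *J. Eur. Math. Soc.*, vol. 17, 2015. arXiv:1212.1605.

[8] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," in *Proc. ICML*, 2020. arXiv:2106.04247.

[9] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, 1965.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

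[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.
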